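# A SHORT PROOF OF THE XIE–BYRD R-LINEAR CONVERGENCE THEOREM FOR REDUCED HESSIAN SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short and self-contained proof is given of the theorem of Xie and Byrd on reduced Hessian successive quadratic programming with the positive curvature update criterion. The theorem asserts R-linear convergence once an iterate is close to a regular minimizer satisfying the second-order sufficient conditions. It requires that the penalty parameter has settled (at a large enough value, for the Fletcher merit function) and that, near the minimizer, the merit function does not exceed its current value along a step. No bound on the quasi-Newton matrices is assumed. The proof exhibits a quantity that contracts at every late iteration, and it treats the $l_1$ and Fletcher merit functions together. The same lemmas give the accompanying global result, under boundedness and curvature assumptions, and the result for the Nocedal and Overton criterion, under Lipschitz continuity of the Hessians.

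**Key words.** constrained optimization, reduced Hessian algorithms, BFGS update, update criteria, R-linear convergence

**AMS subject classifications.** 65K05, 90C53, 90C55

## 1. Introduction

In this paper, we simplify the convergence analysis of reduced Hessian successive quadratic programming (RHSQP) for the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^t$ are twice continuously differentiable and $t<n$. An RHSQP algorithm maintains a matrix $B_k$ of order $n-t$. This matrix approximates the Hessian of the Lagrangian $L(x,\lambda)=f(x)+\lambda^Tc(x)$ on the null space of the constraint Jacobian.

Coleman and Conn [4] update $B_k$ from a gradient difference taken along that null space, which costs an extra gradient evaluation. Byrd and Nocedal [3] proved global and R-linear convergence for this strategy. Nocedal and Overton [11] use the difference along the actual step, skip the update when the step is too far from the null space, and give a local analysis. Xie and Byrd [13] introduced a more permissive rule, the positive curvature criterion. They proved global and R-linear convergence for both rules, with two merit functions and nonorthogonal bases. Other RHSQP methods with skipped updates are studied in [1] and [10]. Explicit linear rates for BFGS are now known for unconstrained problems [6], [7] and for linear constraints with feasible iterates [8], but no updates are skipped in those settings.

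The main theorem of [13] is Theorem 4.12, on the positive curvature criterion, and we know of no other proof of it. The difficulty is that $B_k$ is not known to be bounded, and the self-correction of the BFGS formula says nothing about a skipped update. Xie and Byrd first show that late iterations with skipped updates take unit steps. This is done separately for the two merit functions and needs a further lower bound on the Fletcher penalty parameter. They then obtain a superlinear estimate from two consecutive skipped updates, count such pairs, and multiply the error ratios [13, Lemmas 4.8–4.11].

None of these steps is needed here. Let $E_k$ be the excess of the merit function over its value at the solution, and put

$$F_k=E_k\exp\big(\varepsilon(\operatorname{tr}B_k-\ln\det B_k)\big),\qquad W_k=\|c(x_k)\|+\kappa E_k,$$

with small $\varepsilon,\kappa>0$. An update contracts $F_k$ and multiplies $W_k$ by at most a constant. A skipped update contracts $W_k$ and does not increase $F_k$. Hence $F_k^qW_k$ contracts in both cases when $q$ is large.

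The supporting ideas are not new. The trace–determinant function and its self-correction property come from [2]. The line search estimate, the error bounds and the trapping argument follow [3] and [13]. We also take two observations from [13, Lemmas 4.7 and 4.11]: the step is $O(\|c(x_k)\|)$ when the update is skipped, and the decay of the error outweighs the growth of $B_k$. An additive potential combining a matrix error with an optimality gap is used for a different method in [9]. Our contribution is the bound $E_k=O(\|c(x_k)\|)$ at every skipped update and the pairing of $F_k$ with $W_k$. We quote only two textbook properties of the BFGS formula, stated before Lemma 3.2, and prove the rest.

Section 2 describes the algorithm. Section 3 proves two basic lemmas and global convergence. Section 4 proves R-linear convergence and ends with the main result, Theorem 4.5.

Throughout, $S_1$ is the set of iterations at which

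$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}, \tag{1.2}$$

and $S_2$ is the set at which the update is skipped, so that $B_{k+1}=B_k$. A subscript $k$ on a function denotes its value at $x_k$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes a positive constant, independent of $k$ and $x$, whose value may change between occurrences.

## 2. The Update Criteria and RHSQP with Merit Functions

Write $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_t)$. Let $Z(x)$ be a basis matrix for the null space of $A(x)^T$. Let $Y^T$ and $V$ be left inverses of $A$ and $Z$ with $VY=0$; these are $A_L^{-1}$ and $Z_L^{-1}$ in [13]. The square matrices $\binom{V}{A^T}$ and $(Z\ \ Y)$ are then inverse to each other, so

$$ZV+YA^T=I. \tag{2.1}$$

The multiplier estimate is $\lambda(x)=-Y^Tg$ and the reduced gradient is $p(x)=Z^Tg$. The search direction is

$$d_k=h_k+v_k,\qquad h_k=-Z_ku_k,\qquad u_k=B_k^{-1}p_k,\qquad v_k=-Y_kc_k. \tag{2.2}$$

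It satisfies

$$A_k^Td_k=-c_k,\qquad g_k^Th_k=-p_k^Tu_k,\qquad g_k^Tv_k=\lambda_k^Tc_k. \tag{2.3}$$

The merit function $\varphi$ is either the $l_1$ function or the Fletcher function,

$$\phi_\mu=f+\mu\|c\|_1,\qquad \Phi_\nu=f+\lambda^Tc+\tfrac{\nu}{2}\|c\|^2 .$$

The second presupposes that $\lambda(x)$ is differentiable. We put $P=\|c\|_1$ in the first case and $P=\|c\|^2$ in the second.

**Algorithm 2.1.** Choose $\eta\in(0,\frac12)$, $0<\tau\le\tau'<1$, $\rho>0$, a positive penalty parameter, a point $x_1$ and a symmetric positive definite $B_1$. For $k=1,2,\dots$:

1. Compute $d_k$ from (2.2).
2. For $\phi_\mu$: if $\mu<\|\lambda_k\|_\infty+\rho$, reset $\mu$ to $\|\lambda_k\|_\infty+2\rho$. For $\Phi_\nu$: if $c_k\ne0$ and $\nu<\bar\nu_k+\rho$, reset $\nu$ to $\bar\nu_k+2\rho$, where
$$\bar\nu_k=\big(d_k^T\nabla\lambda(x_k)c_k+\tfrac12g_k^Th_k\big)/\|c_k\|^2 .$$
3. Let $-\delta_k$ be the directional derivative of $\varphi$ at $x_k$ along $d_k$. Starting from $\alpha_k=1$, replace $\alpha_k$ by a number in $[\tau\alpha_k,\tau'\alpha_k]$ until
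$$\varphi(x_k+\alpha_kd_k)\le\varphi(x_k)-\eta\alpha_k\delta_k. \tag{2.4}$$
4. Put $x_{k+1}=x_k+\alpha_kd_k$ and
$$s_k=V_k(x_{k+1}-x_k)=-\alpha_ku_k,\qquad y_k=Z_k^T\big(\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k)\big). \tag{2.5}$$
5. Apply or skip (1.2) according to an update criterion. An update is made only if $s_k^Ty_k>0$.

The *positive curvature criterion* requires, for constants $\zeta_1,\zeta_2>0$,

$$s_k^Ty_k>\zeta_1\|\alpha_kv_k\|^2\quad(k\in S_1),\qquad s_k^Ty_k\le\zeta_2\|\alpha_kv_k\|^2\quad(k\in S_2). \tag{2.6}$$

We say that a criterion is of *Nocedal and Overton type* if

$$\|v_k\|\le\omega_k\|h_k\|\quad(k\in S_1),\qquad\text{where}\quad\sum_{k\in S_1}\omega_k^2<\infty. \tag{2.7}$$

In the rule of [11], $\omega_k$ is a constant multiple of $(k+1)^{-\xi}$ with $\xi>1$. Condition (2.7) also covers all the rules in [13, Theorem 4.5], where $\omega_k$ itself is summable over $S_1$.

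Each reset in step 2 adds at least $\rho$ to the penalty parameter. The parameter is therefore eventually constant if $\|\lambda_k\|$, respectively $\bar\nu_k$, is bounded above, as is assumed in [13].

For $\phi_\mu$, (2.3) gives $\delta_k=p_k^Tu_k-\lambda_k^Tc_k+\mu\|c_k\|_1$. For $\Phi_\nu$ we have

$$\nabla\Phi_\nu=g+A\lambda+\nu Ac+\nabla\lambda\,c, \tag{2.8}$$

so that $\delta_k=p_k^Tu_k-d_k^T\nabla\lambda(x_k)c_k+\nu\|c_k\|^2$. In both cases step 2 ensures

$$\delta_k\ge\tfrac12p_k^Tu_k+\rho P_k. \tag{2.9}$$

Thus $\delta_k>0$ unless $d_k=0$, and the line search terminates.

## 3. Global Convergence

The estimates of this section use the following conditions. In Section 4 they will be verified near a solution.

**Assumption 3.1.** There are a set $D$, an index $k_0$ and a number $r>0$ such that:

1. For $k\ge k_0$ the penalty parameter is constant, and $x_k+\alpha d_k\in D$ whenever $0\le\alpha\le1$ and $\alpha\|d_k\|\le r$.
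2. The functions $f$ and $c$, their first and second derivatives, and $Y,Z,V$ are bounded on $D$.
3. If $\varphi=\Phi_\nu$, then $\nabla\lambda$ is bounded and uniformly continuous on $D$.

This is the setting of [13, Section 3]. We have written out the conditions on short trial steps and on $\nabla\lambda$, which are implicit in the line search estimates there.

By (2.2), (2.3) and the boundedness of $c$, we have for $k\ge k_0$

$$\|d_k\|^2\le C(\|u_k\|^2+\|c_k\|^2),\quad \|c_k\|\le C\|d_k\|,\quad \|c_k\|^2\le CP_k,\quad P_k\le C\|c_k\|. \tag{3.1}$$

If the segment from $x_k$ to $x_k+\alpha d_k$ lies in $D$, Taylor's theorem gives

$$c(x_k+\alpha d_k)=(1-\alpha)c_k+O(\|\alpha d_k\|^2). \tag{3.2}$$

Call a pair of vectors $(s,y)$ *$K$-good* if

$$\|s\|^2+\|y\|^2\le K\,s^Ty. \tag{3.3}$$

This property is unchanged when both vectors are multiplied by the same nonzero scalar. If $B$ is positive definite, every pair $(u,Bu)$ is $K$-good with $K=\|B\|+\|B^{-1}\|$.

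**Lemma 3.1.** *Let Assumption 3.1 hold. For each $K>0$ there are $a\in(0,1)$ and $\gamma>0$ such that, for $k\ge k_0$:*

*(a) if $\|d_k\|^2\le K\delta_k$, then $\alpha_k\ge a$;*

*(b) if $(u_k,p_k)$ is $K$-good, then $\varphi(x_k)-\varphi(x_{k+1})\ge\gamma(\|p_k\|^2+P_k)$.*

*Proof.* (a) Assumption 3.1 gives $\delta_k\le C\|d_k\|$, so $\|d_k\|\le CK$. For small $\alpha$, independently of $k$, the segment from $x_k$ to $x_k+\alpha d_k$ therefore lies in $D$. We claim that, uniformly over these $k$,

$$\varphi(x_k+\alpha d_k)\le\varphi(x_k)-\alpha\delta_k+o(\alpha)\|d_k\|^2\qquad(\alpha\to0). \tag{3.4}$$

For $\phi_\mu$ this follows from (3.2) and the Taylor expansion of $f$. For $\Phi_\nu$, the first three terms of (2.8) vary by $O(\alpha\|d_k\|)$ along the segment. The last varies by

$$\nabla\lambda(x)\big(c(x)-c_k\big)+\big(\nabla\lambda(x)-\nabla\lambda(x_k)\big)c_k=o(1)\|d_k\|,$$

by uniform continuity and $\|c_k\|\le C\|d_k\|$. Integration along the segment gives (3.4).

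Since $\|d_k\|^2\le K\delta_k$, (3.4) shows that (2.4) holds for every step length up to some $a'\in(0,1]$ independent of $k$. Backtracking thus ends with $\alpha_k\ge\tau a'$.

(b) By (2.9), $\delta_k\ge(\|u_k\|^2+\|p_k\|^2)/(2K)+\rho P_k$. With (3.1) this gives $\|d_k\|^2\le K'\delta_k$ for a constant $K'$. Apply (a) with $K'$, and then (2.4). □

For positive definite $B$, let $\psi(B)=\operatorname{tr}B-\ln\det B$, as in [2]. This is the sum of $z-\ln z$ over the eigenvalues $z$ of $B$. Since $z-\ln z\ge z/2$, we have $\psi(B)\ge\|B\|/2>0$. A bound on $\psi(B)$ also bounds $\|B^{-1}\|$.

We use two standard facts about the BFGS update $B_+$ of $B$ with $s^Ty>0$: it is positive definite, and $\det B_+=(s^Ty/s^TBs)\det B$ (see [12]).

**Lemma 3.2.** *If $s^Ty>0$, then*

$$\psi(B_+)\le\psi(B)+\frac{\|y-s\|^2}{s^Ty}. \tag{3.5}$$

*If in addition $(s,y)$ is $M$-good, then $\psi(B_+)\le\psi(B)+M$, and either $\psi(B_+)\le\psi(B)-1$ or $(s,Bs)$ is $(2M+e^M)$-good.*

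*Proof.* Put

$$\beta(s,y)=\frac{\|y\|^2}{s^Ty}+\ln\frac{\|s\|^2}{s^Ty}-1.$$

The trace of (1.2) and the determinant formula give

$$\psi(B_+)-\psi(B)=\beta(s,y)-\beta(s,Bs). \tag{3.6}$$

From $\ln z\le z-1$ we get $\beta(s,y)\le\|y-s\|^2/s^Ty$, which is at most $M-2$ for an $M$-good pair.

Let $b_1=\|Bs\|^2/s^TBs$ and $b_2=\|s\|^2/s^TBs$. The Cauchy–Schwarz inequality gives $b_1b_2\ge1$, so

$$\beta(s,Bs)+1=b_1+\ln b_2\ge b_1-\ln b_1\ge\max\{1,b_1/2\}.$$

Thus $\beta(s,Bs)\ge0$, which proves both upper bounds. If $\psi(B_+)>\psi(B)-1$, then (3.6) gives $b_1+\ln b_2<M$. Hence $b_1<2M$ and $b_2<e^M$. □

The two lemmas yield the global result [13, Theorem 3.5]. Its curvature hypotheses say precisely that the secant pairs are uniformly good.

**Theorem 3.3.** *Let Assumption 3.1 hold, with any update criterion. If, for some $M$, the pair $(s_k,y_k)$ is $M$-good for all large $k\in S_1$, then $\liminf_{k\to\infty}(\|p_k\|+\|c_k\|)=0$.*

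*Proof.* For some $K$, infinitely many pairs $(u_k,p_k)$ are $K$-good. If $S_1$ is finite, this holds because $B_k$ is eventually constant. Otherwise it follows from Lemma 3.2, since $(s_k,B_ks_k)=-\alpha_k(u_k,p_k)$ and the positive number $\psi(B_k)$ cannot drop by 1 at every late update.

The sequence $\varphi(x_k)$ is bounded and eventually nonincreasing, so its differences tend to zero. Lemma 3.1(b) completes the proof. □

## 4. Local and R-linear Convergence

We first show that the iterates stay near a solution, and then treat the iterations in $S_1$. Both steps are common to the two criteria.

### 4.1. Estimates near the local minimizer

**Assumption 4.1.** The point $x^*$ satisfies $c(x^*)=0$ and $\nabla_xL(x^*,\lambda^*)=0$, and:

1. Near $x^*$, the matrix $A$ has full rank, $Y,Z,V$ are bounded, and $Z$ and $\lambda$ are Lipschitz continuous. If $\varphi=\Phi_\nu$, then $\nabla\lambda$ is continuous there.
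2. The matrix $H=Z(x^*)^TG^*Z(x^*)$ is positive definite, where $G^*=\nabla^2_{xx}L(x^*,\lambda^*)$.

**Assumption 4.2.** Whenever $x_k$ is close enough to $x^*$, we have $\varphi\le\varphi(x_k)$ on the segment from $x_k$ to $x_{k+1}$.

These are the local assumptions of [13], with the derivatives used there understood to be continuous. Continuity of $\nabla\lambda$ is automatic for the QR basis and for the LU basis with a fixed partition. Note that $\lambda(x^*)=\lambda^*$. We write $e=x-x^*$ and $E(x)=\varphi(x)-f(x^*)$.

**Lemma 4.1.** *Let Assumption 4.1 hold. There is a number $\nu_0$, depending only on $f$, $c$, $\lambda$ and $x^*$, such that for each fixed $\mu>\|\lambda^*\|_\infty$ or $\nu\ge\nu_0$, and all $x$ near $x^*$,*

$$\|e\|^2+\|p(x)\|^2\le CE(x),\qquad E(x)\le C\big(\|p(x)\|^2+P(x)\big). \tag{4.1}$$

*Proof.* The matrix $G^*+\sigma A(x^*)A(x^*)^T$ is positive definite for some $\sigma>0$, by a classical argument (cf. [5]). Otherwise there are unit vectors $w_j$ with $w_j^TG^*w_j+j\|A(x^*)^Tw_j\|^2\le0$. A limit point $w$ has $A(x^*)^Tw=0$ and $w^TG^*w\le0$, contrary to Assumption 4.1.

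This matrix is the Hessian at $x^*$ of

$$\mathcal L=f-f(x^*)+\lambda^{*T}c+\tfrac\sigma2\|c\|^2,$$

and both $\mathcal L$ and $\nabla\mathcal L$ vanish at $x^*$. So for some $m>0$ and all $x$ near $x^*$,

$$m\|e\|^2\le\mathcal L\le C\|e\|^2,\qquad m\|e\|^2\le e^T\nabla\mathcal L,\qquad\|\nabla\mathcal L\|\le C\|e\|. \tag{4.2}$$

Since $Z^T\nabla\mathcal L=p$, we have $\|p\|\le C\|e\|$. Also $A(x)^Te=c(x)+O(\|e\|^2)$, so (2.1) and (4.2) give

$$m\|e\|^2\le(Ve)^Tp+(A^Te)^TY^T\nabla\mathcal L\le C\|e\|\big(\|p\|+\|c\|+\|e\|^2\big).$$

For small $e$ it follows that $\|e\|^2\le C(\|p\|^2+P)$.

It remains to show that $\frac m2\|e\|^2\le E\le C(\|e\|^2+P)$. For $\phi_\mu$, the difference

$$E-\mathcal L=\mu\|c\|_1-\lambda^{*T}c-\tfrac\sigma2\|c\|^2$$

lies between $0$ and $2\mu P$ near $x^*$. For $\Phi_\nu$, the difference

$$E-\mathcal L=(\lambda(x)-\lambda^*)^Tc+\tfrac{\nu-\sigma}2\|c\|^2$$

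is at most $C\|e\|^2$. It is at least $-\frac m2\|e\|^2$ when $\nu\ge\nu_0:=\sigma+\gamma_\lambda^2/m$, where $\gamma_\lambda$ is a Lipschitz constant of $\lambda$. In both cases (4.2) gives the required bounds. □

**Lemma 4.2.** *Let Assumptions 4.1 and 4.2 hold. Suppose that the penalty parameter is constant for $k\ge\bar k$, with $\nu\ge\nu_0$ if $\varphi=\Phi_\nu$. Then $x^*$ has a neighborhood $\mathcal N$ with the following property. If $x_{k_0}\in\mathcal N$ for some $k_0\ge\bar k$, then Assumption 3.1 holds with a ball $D$ on which (4.1) is valid, and there are $C_1,C_2>0$ such that*

$$\|s_k\|^2+\|y_k\|^2\le C_1s_k^Ty_k+C_2\|\alpha_kv_k\|^2\qquad(k\ge k_0). \tag{4.3}$$

*Proof.* For $\phi_\mu$ we may suppose that $\mu>\|\lambda^*\|_\infty$. Otherwise, by step 2, no $x_k$ with $k\ge\bar k$ satisfies $\|\lambda_k-\lambda^*\|_\infty<\rho$, and the assertion is vacuous for small $\mathcal N$.

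Let $D$ be the closed ball of radius $2r$ about $x^*$. Take $r$ so small that Assumptions 4.1 and 4.2 and the bounds (4.1) apply on $D$, and that, for some $m_0>0$,

$$Z(x)^T\nabla^2_{xx}L(x',\lambda(x))Z(x)\succeq m_0I\qquad(x,x'\in D).$$

Let $\bar E>0$ be the minimum of $E$ on the sphere $\|e\|=r$, and put

$$\mathcal N=\{x:\|e\|<r,\ E(x)<\bar E\}.$$

If $x_k\in\mathcal N$ and $k\ge\bar k$, then $E<\bar E$ on the segment from $x_k$ to $x_{k+1}$. The segment cannot meet the sphere, so $x_{k+1}\in\mathcal N$. All iterates from $x_{k_0}$ on therefore lie in $\mathcal N$, and Assumption 3.1 follows.

Let $G_k$ be the mean of $\nabla^2_{xx}L(\cdot,\lambda_k)$ over this segment, and let $H_k=Z_k^TG_kZ_k\succeq m_0I$. Since $x_{k+1}-x_k=Z_ks_k+\alpha_kv_k$,

$$y_k=H_ks_k+O(\|\alpha_kv_k\|). \tag{4.4}$$

Hence

$$s_k^Ty_k\ge\tfrac{m_0}2\|s_k\|^2-C\|\alpha_kv_k\|^2,\qquad \|y_k\|^2\le C\big(\|s_k\|^2+\|\alpha_kv_k\|^2\big).$$

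Together these give (4.3). □

By the *local hypotheses* we mean those of Lemma 4.2, including $x_{k_0}\in\mathcal N$. From now on only indices $k\ge k_0$ are considered. For these, $E_k$ is nonnegative and nonincreasing.

### 4.2. Contraction along the subsequence of updates

Under the local hypotheses, Lemma 3.1(b) and (4.1) provide, for each $K$, a number $\vartheta\in(0,1)$ such that

$$E_{k+1}\le\vartheta E_k\quad\text{whenever }(u_k,p_k)\text{ is }K\text{-good}. \tag{4.5}$$

**Lemma 4.3.** *Let the local hypotheses hold, and let the update criterion satisfy (2.6) or (2.7).*

*(a) If $B_k$ and $B_k^{-1}$ are bounded, then $x_k\to x^*$ R-linearly.*

*(b) For some $M$, the pair $(s_k,y_k)$ is $M$-good for all large $k\in S_1$.*

*(c) For some $\varepsilon>0$ and all large $k$, the numbers $F_k=E_k\exp(\varepsilon\psi(B_k))$ satisfy*

$$F_{k+1}\le e^{-\varepsilon}F_k\quad(k\in S_1),\qquad F_{k+1}\le F_k\quad(k\in S_2). \tag{4.6}$$

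*Consequently,*

$$\sum_{k\in S_1}E_k<\infty,\qquad\|p_k\|\,\|B_k\|\le C. \tag{4.7}$$

*Proof.* (a) All pairs $(u_k,p_k)$ are $K$-good for one $K$. Use (4.5) and (4.1).

(b) Under (2.6), the last term of (4.3) is at most $(C_2/\zeta_1)s_k^Ty_k$. Under (2.7), it is at most $C\omega_k^2\|s_k\|^2$, because $\alpha_kh_k=Z_ks_k$. For large $k\in S_1$ it can then be absorbed in the left side.

(c) Take $\vartheta$ from (4.5) with $K=2M+e^M$, and define $\varepsilon$ by $\vartheta=e^{-\varepsilon(M+1)}$. For large $k\in S_1$, Lemma 3.2 leaves two possibilities:

- $\psi$ drops by at least 1, while $E_{k+1}\le E_k$;
- $\psi$ rises by at most $M$, while $E_{k+1}\le\vartheta E_k$.

In both cases $F_{k+1}\le e^{-\varepsilon}F_k$. For $k\in S_2$ the matrix is unchanged, so $F_{k+1}\le F_k$.

The sum in (4.7) converges because $E_k\le F_k$. Finally, (4.1) and $\|B_k\|\le2\psi(B_k)$ give

$$\|p_k\|^2\|B_k\|^2\le CE_k\,\psi(B_k)^2\le CF_k\le C.\qquad\square$$

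### 4.3. Criteria of Nocedal and Overton type

The next theorem recovers [13, Theorem 4.5 and Corollary 4.6] by the bounded deterioration argument used there. It assumes Lipschitz continuous Hessians. This hypothesis is not listed in [13], but it is used in the expansion (4.15) of that paper. Neither the hypothesis nor the theorem is needed in Section 4.4.

**Theorem 4.4.** *Let the local hypotheses and (2.7) hold, and let the second derivatives of $f$ and $c$ be Lipschitz continuous near $x^*$. Then $B_k$ and $B_k^{-1}$ are bounded, and $x_k\to x^*$ R-linearly.*

*Proof.* By Lemma 4.3(a) it suffices to prove boundedness, so we may suppose that $S_1$ is infinite. Then $E_k\to0$ by (4.7) and monotonicity. For large $k$, Lipschitz continuity and (4.1) give $\|H_k-H\|^2\le C(E_k+E_{k+1})\le CE_k$.

Formula (1.2) is preserved when $B,s,y$ are replaced by $\tilde B=H^{-1/2}BH^{-1/2}$, $H^{1/2}s$ and $H^{-1/2}y$. For large $k\in S_1$, (3.5), Lemma 4.3(b) and (4.4) therefore give

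$$\psi(\tilde B_{k+1})-\psi(\tilde B_k)\le C\frac{\|y_k-Hs_k\|^2}{\|s_k\|^2}\le C(E_k+\omega_k^2).$$

The right side is summable over $S_1$. Thus $\psi(\tilde B_k)$ is bounded, and so are $B_k$ and $B_k^{-1}$. □

### 4.4. R-linear convergence for the positive curvature criterion

We now prove [13, Theorem 4.12]. The requirement that an iterate come close to $x^*$ is stated in [13, Theorem 4.2], on which that result rests. It cannot be omitted, since the iterates might converge to another minimizer.

**Theorem 4.5.** *Let Algorithm 2.1 use the positive curvature criterion (2.6) and either merit function, and let Assumptions 4.1 and 4.2 hold. Suppose that the penalty parameter is constant from some iteration $\bar k$ on, as it is when $\|\lambda_k\|$ (for $\phi_\mu$) or $\bar\nu_k$ (for $\Phi_\nu$) is bounded above. For $\Phi_\nu$, suppose also that its final value is at least $\nu_0$. If some $x_{k_0}$ with $k_0\ge\bar k$ lies in the neighborhood $\mathcal N$ of Lemma 4.2, then $x_k\to x^*$ R-linearly.*

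*Proof.* If $S_1$ is finite, Lemma 4.3(a) applies. Otherwise $E_k\to0$ by (4.7) and monotonicity, so $x_k\to x^*$ and $c_k\to0$. In what follows $k$ is large.

Let $k\in S_2$. By (4.3) and (2.6), $\|s_k\|\le C\|\alpha_kv_k\|$. Dividing by $\alpha_k$, we obtain

$$\|u_k\|\le C\|c_k\|. \tag{4.8}$$

This has two consequences. First, $p_k=B_ku_k$ and (4.7) give

$$\|p_k\|^2\le\|p_k\|\,\|B_k\|\,\|u_k\|\le C\|c_k\|.$$

So, by (4.1) and (3.1), there is a constant $C_3$ with

$$E_k\le C_3\|c_k\|\qquad(k\in S_2). \tag{4.9}$$

Second, (4.8), (3.1) and (2.9) give $\|d_k\|^2\le C\|c_k\|^2\le C\delta_k$. By Lemma 3.1(a), $\alpha_k\ge a$ for a fixed $a\in(0,1)$. Then (3.2) and $c_k\to0$ yield

$$\|c_{k+1}\|\le(1-a)\|c_k\|+C\|c_k\|^2\le(1-a/2)\|c_k\|\qquad(k\in S_2). \tag{4.10}$$

Put $\kappa=a/(4C_3)$, $\theta=1-a/4$ and $W_k=\|c_k\|+\kappa E_k$. From (4.9), (4.10) and $E_{k+1}\le E_k$,

$$W_{k+1}\le(1-a/2)\|c_k\|+(a/4)\|c_k\|\le\theta W_k\qquad(k\in S_2).$$

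For $k\in S_1$, (3.2) and (4.1) give

$$\|c_{k+1}\|\le\|c_k\|+C\|x_{k+1}-x_k\|^2\le\|c_k\|+CE_k,$$

so $W_{k+1}\le\Lambda W_k$ for a constant $\Lambda$.

Choose $q>0$ with $\Lambda e^{-q\varepsilon}\le\theta$. By (4.6), whether or not the update is skipped,

$$F_{k+1}^qW_{k+1}\le\theta\,F_k^qW_k .$$

Hence $\kappa E_k^{q+1}\le F_k^qW_k\le C\theta^k$, and (4.1) gives

$$\|x_k-x^*\|\le C\,\theta^{k/(2q+2)}.\qquad\square$$

## 5. Conclusions

Near the solution, and under the positive curvature criterion, each kind of iteration contracts its own measure of error. An update contracts the merit gap weighted by the Byrd–Nocedal function. A skipped update contracts the constraint violation, which by (4.9) then dominates the merit gap. For the $l_1$ function even $W_k$ can be dispensed with: (2.4), (2.9) and (4.9) give $E_{k+1}\le(1-\eta a\rho/C_3)E_k$ at skipped updates, so $F_k$ itself contracts at every late iteration.

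The argument never requires a unit step to be accepted. The size of the Fletcher parameter enters only through (4.1), so the further bound (4.21) of [13] is unnecessary. Theorem 4.5 also needs no Lipschitz continuity of the Hessians and no relation between $\zeta_1$ and $\zeta_2$.
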